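# A Short Proof that the Central Path Visits all the Vertices of the Redundant Klee-Minty Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deza, Nematollahi, Peyghami and Terlaky gave an explicit, exponentially large family of redundant inequalities that brings the central path within distance $\delta$ of every vertex of the Klee-Minty $n$-cube. We give a short proof of their theorem, for the same inequalities with the same multiplicities. It combines one first-order optimality inequality with one telescoping sum. The argument applies to every squashing factor $0<\varepsilon<\frac12$ and every $0<\delta\le 1$, and it keeps the whole central path within $\ell_\infty$-distance $\varepsilon\delta$ of the simplex path.

**Key words:** Linear programming, central path, Klee-Minty cube, redundant constraints.

**MSC2020 Subject Classification:** Primary: 90C05; Secondary: 90C51, 52B12

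## 1 Introduction

The *simplex method* can be very slow: Klee and Minty [9] deformed the $n$-cube so that a monotone edge path runs through all its $2^n$ vertices. Path-following *interior point methods* are guided instead by the *central path*, a curve joining the *analytic center* to the optimal face; see [13]. This curve depends on the inequalities used to describe the feasible region. Deza, Nematollahi, Peyghami and Terlaky [4] exploited this dependence, and proved that suitable redundant inequalities make the central path approach every vertex of the Klee-Minty cube.

The construction was then modified by Deza, Nematollahi and Terlaky [5], by Deza, Terlaky and Zinchenko [6], and by Nematollahi and Terlaky [11, 12]. These papers bend the central path along the simplex path with fewer or differently placed inequalities. In particular, [11] simplifies the construction by taking them parallel to the coordinate hyperplanes. Other linear programs with exponentially winding central paths were later obtained by tropical methods [1, 3]. The proof in [4] passes from one coordinate to the next, using an auxiliary system of inequalities for the multiplicities and a nested case analysis. To our knowledge, the proofs for the modified cubes also work by estimating individual slacks from the scalar optimality equations.

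In this paper we prove the theorem of [4] by comparing each point of the central path with a single point of the simplex path. Optimality is used only in the direction joining the two points, and all coordinates are bounded at once. No auxiliary system, induction on the optimality equations or case analysis of them is needed. The analytic center is covered by the same computation as the rest of the path.

The ingredients have precedents. Our optimality inequality is the usual duality gap estimate for the logarithmic barrier [13]. Allamigeon, Dadush, Loho, Natura and Végh [2] use the duality gap to compare central paths with shadow vertex paths. After the examples of Murty [10] and Goldfarb [8], Gärtner, Helbling, Ota and Takahashi [7] showed that each vertex of the Klee-Minty cube maximizes a fixed linear function with geometrically growing coefficients plus a suitable multiple of $x_n$. Our Lemma 3.1 is a quantitative statement of this kind. Finally, we describe the simplex path by setting each variable in turn to its smallest upper bound, as is done for the tropical central path in [1].

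The idea can be seen in the two examples of [4], where $\varepsilon=\frac14$ and $\delta=0.1$. In dimension 2, the redundant inequalities contribute
$$15\,360\,\log(16+x_1)+40\,960\,\log(16+x_2-\tfrac14x_1)$$
to the barrier function. The linear part of this expression at the origin is $320(x_1+8x_2)$. On each horizontal segment of the cube, it pushes the center toward the right endpoint, and these endpoints form the simplex path. In dimension 3, the linear part is $480(x_1+8x_2+64x_3)$. Section 2 states the result, and Section 3 shows that coefficients growing by the factor $2/\varepsilon$ have the same effect in every dimension.

## 2 Notations and the Main Result

Let $n\ge1$ and $0<\varepsilon<\frac12$. With $x_0=0$, put
$$s_k(x)=x_k-\varepsilon x_{k-1},\qquad \bar s_k(x)=1-\varepsilon x_{k-1}-x_k\qquad\text{for } k=1,\dots,n.$$
The Klee-Minty cube $\mathcal C$ is the set on which these $2n$ slacks are nonnegative. It is contained in $[0,1]^n$. Its vertices $v^S$ are indexed by the sets $S\subseteq\{1,\dots,n\}$: with $v_0^S=0$,
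$$v_k^S=\begin{cases}1-\varepsilon v_{k-1}^S&\text{if }k\in S,\\ \varepsilon v_{k-1}^S&\text{if }k\notin S.\end{cases}$$
For $d>0$ and $h=(h_1,\dots,h_n)$, the problem $KM^h$ of [4] is
$$\begin{array}{rll}\min & x_n&\\ \text{subject to}& x\in\mathcal C&\\ & d+s_k(x)\ge0&\text{repeated }h_k\text{ times, for }k=1,\dots,n.\end{array}$$
Its barrier function
$$F(x)=\sum_{k=1}^n\Big(\log s_k(x)+\log\bar s_k(x)+h_k\log\big(d+s_k(x)\big)\Big)$$
is strictly concave on the interior of $\mathcal C$ and tends to $-\infty$ at the boundary. The maximizer of $F$ is the analytic center $\chi^h=(\xi^h_1,\dots,\xi^h_n)$. We parametrize the central path by
$$\chi^h(\alpha)=\operatorname{argmax}\,\{F(x):\ x\in\operatorname{int}\mathcal C,\ x_n\le\alpha\}\qquad\text{for }0<\alpha\le1.$$
If $\alpha\ge\xi_n^h$, this point is $\chi^h$, where the path starts. If $\alpha<\xi_n^h$, the constraint $x_n\le\alpha$ is tight, because $F$ has no local maximizer other than $\chi^h$. Then $\chi^h(\alpha)$ is the analytic center of the level set $x_n=\alpha$, as in [4]. The path ends at $\chi^h(0)=0$, the only point of $\mathcal C$ with $x_n=0$.

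To parametrize the simplex path in the same way, consider the truncated tent map
$$T(t)=\min\Big\{1,\ \frac t\varepsilon,\ \frac{1-t}\varepsilon\Big\}.$$
It sends $[0,1]$ into itself and is $\frac1\varepsilon$-Lipschitz. The inequalities of the cube can be rewritten as
$$\mathcal C=\{x\in[0,1]^n:\ x_k\le T(x_{k+1})\ \text{ for }k=1,\dots,n-1\}.\tag{1}$$
For $0\le\alpha\le1$, define the point $p(\alpha)\in\mathcal C$ by
$$p_n(\alpha)=\alpha,\qquad p_k(\alpha)=T\big(p_{k+1}(\alpha)\big)\quad\text{for }k=n-1,\dots,1.$$

**Lemma 2.1.** *Every vertex satisfies $v^S=p(v_n^S)$. As $\alpha$ decreases from $1$ to $0$, the point $p(\alpha)$ traces the simplex path, that is, the edge path through all the vertices in decreasing order of $x_n$.*

The main result says that the two curves are uniformly close.

**Proposition 2.2.** *Let $0<\varepsilon<\frac12$, $0<\delta\le1$, $d\ge n2^{n+1}$ and*
$$h_k=\frac{4nd}{\delta}\cdot\frac{2^n-2^{k-1}}{\varepsilon^k}\qquad\text{for }k=1,\dots,n.$$
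*Then*
$$|\chi_k^h(\alpha)-p_k(\alpha)|\le\varepsilon^k\delta\qquad\text{for }0\le\alpha\le1\text{ and }k=1,\dots,n.\tag{2}$$
*In particular, $|\chi^h(v_n^S)-v^S|_\infty\le\varepsilon\delta<\delta$ for every vertex $v^S$. For $S=\{n\}$ the point $\chi^h(v_n^S)$ is the analytic center, and for every other $S$ its last coordinate is exactly $v_n^S$.*

The central path therefore meets the $\delta$-neighborhoods of all $2^n$ vertices in the order of the simplex path. The main theorem of [4], which is Proposition 2.2 of the report, is the statement about vertices, with the bound $\delta$, for $\varepsilon\le\frac14$ and $\delta<\varepsilon^{n-1}$. The $h_k$ are integers when $d$, $\varepsilon^{-1}$ and $\delta^{-1}$ are, as is assumed there. Otherwise they are read as weights in $F$; the proof does not use integrality.

## 3 Proofs of Lemma 2.1 and Proposition 2.2

### 3.1 Proof of Lemma 2.1

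For $0\le t\le1$ we have
$$T(\varepsilon t)=T(1-\varepsilon t)=\min\{1,\ t,\ \varepsilon^{-1}-t\}=t.$$
Hence $v_k^S=T(v_{k+1}^S)$ for $k<n$, which means that $v^S=p(v_n^S)$. This is the only part of the lemma needed for Proposition 2.2.

For the second statement, call $k$ *loose* if both $s_k$ and $\bar s_k$ are positive at $p(\alpha)$. If $k\ge2$ is loose, then $p_{k-1}(\alpha)=1$. Since $T(1)=T(0)=0$, all earlier coordinates vanish, so no smaller index is loose. Thus at most one index is loose, and $p(\alpha)$ lies on an edge. The statement follows because $p$ is continuous and $p_n(\alpha)=\alpha$. □

### 3.2 Proof of Proposition 2.2

#### 3.2.1 A Preliminary Lemma

**Lemma 3.1.** *Let $0\le\alpha\le1$, let $x\in\mathcal C$ satisfy $x_n\le\alpha$, and put $u_k=(x_k-p_k(\alpha))/\varepsilon^k$ for $k=1,\dots,n$. Then*
$$\sum_{k=1}^n2^{k-1}u_k\le-|u|_\infty.$$

*Proof.* For $k<n$, the description (1) gives
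$$x_k-p_k(\alpha)\le T(x_{k+1})-T\big(p_{k+1}(\alpha)\big)\le\frac1\varepsilon\,|x_{k+1}-p_{k+1}(\alpha)|,$$
that is, $u_k\le|u_{k+1}|$. With $u_{n+1}=0$, this also holds for $k=n$. Consequently
$$u_k+|u_k|=2\max\{u_k,0\}\le2|u_{k+1}|\qquad\text{for }k=1,\dots,n.$$
Choose $j$ with $|u_j|=|u|_\infty$. Bound $u_k$ by $|u_j|$ for $k<j$, and by $2|u_{k+1}|-|u_k|$ for $k\ge j$. The second group of terms telescopes:
$$\sum_{k=1}^n2^{k-1}u_k\le(2^{j-1}-1)|u_j|+\sum_{k=j}^n\big(2^k|u_{k+1}|-2^{k-1}|u_k|\big)=-|u_j|.\qquad\square$$

#### 3.2.2 Proof of Proposition 2.2

For $\alpha=0$, both points in (2) are the origin. Let $\alpha>0$, write $x=\chi^h(\alpha)$ and $v=p(\alpha)$, and take $u$ as in Lemma 3.1, with $u_0=0$.

The segment $[x,v)$ lies in the set over which $x$ maximizes $F$, so $\nabla F(x)\cdot(v-x)\le0$. Each of the $2n$ slacks $s$ of the cube contributes $(s(v)-s(x))/s(x)\ge-1$ to this derivative. Therefore
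$$\sum_{k=1}^nh_k\,\frac{s_k(v)-s_k(x)}{d+s_k(x)}\le2n.\tag{3}$$
Put
$$w_k=(2^n-2^{k-1})\,\frac{d}{d+s_k(x)}\quad\text{for }k=1,\dots,n,\qquad w_{n+1}=0.$$
Since $s_k(v)-s_k(x)=\varepsilon^k(u_{k-1}-u_k)$, multiplying (3) by $\frac{\delta}{4n}$ gives
$$\frac\delta2\ \ge\ \sum_{k=1}^nw_k(u_{k-1}-u_k)=\sum_{k=1}^n(w_{k+1}-w_k)\,u_k.\tag{4}$$
The slacks $s_k(x)$ lie in $[0,1]$, so
$$0\le(2^n-2^{k-1})-w_k\le\frac{2^n}{d}\le\frac1{2n}\qquad\text{for }k=1,\dots,n+1.$$
Hence each of the $n$ coefficients $w_{k+1}-w_k$ is within $\frac1{2n}$ of $-2^{k-1}$. By (4) and Lemma 3.1,
$$\frac\delta2\ \ge\ -\sum_{k=1}^n2^{k-1}u_k-\frac12|u|_\infty\ \ge\ \frac12|u|_\infty.$$
Thus $|u|_\infty\le\delta$, which is (2). Taking $\alpha=v_n^S$ and using Lemma 2.1 gives the bound at the vertices.

It remains to check the last sentence of the proposition. We have $v_n^{\{n\}}=1$ and $\chi^h(1)=\chi^h$, so (2) yields $\xi_n^h\ge1-\varepsilon^n$. For $S\ne\{n\}$ we need $v_n^S<\xi_n^h$, which is clear if $S=\emptyset$. Otherwise, $j=\min S$ satisfies $j<n$ and $v_j^S=1$. The inequalities of the cube then give
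$$v_n^S\le1-\varepsilon v_{n-1}^S\le1-\varepsilon^{n-j}<\xi_n^h.\qquad\square$$

## 4 Remarks and Future Work

- The proof accounts for each constant chosen in [4]. The number $2^n-2^{k-1}$ is the tail sum $2^{k-1}+\dots+2^{n-1}$ of the coefficients in Lemma 3.1. The condition $d\ge n2^{n+1}$ limits the error caused by the nonlinearity of the redundant terms to $\frac12|u|_\infty$. The factor $4n$ is twice the number of facets of the cube.

- The argument also applies to redundant inequalities parallel to the coordinate hyperplanes, the placement introduced in [11]. With $\varepsilon$ and $\delta$ as above, take $d\ge2^{n+1}$ and repeat $d+x_k\ge0$ exactly $\frac{4nd}{\delta}2^{k-1}\varepsilon^{-k}$ times. In place of (4) we obtain
$$\frac\delta2\ge-\sum_{k=1}^n2^{k-1}\frac{d}{d+x_k}\,u_k.$$
The deviations of these coefficients from $2^{k-1}$ add up to less than $2^n/d\le\frac12$, so (2) follows as before.

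- We have kept the instance of [4], and we do not recover the smaller constraint counts or the iteration bounds of [5, 6, 11]. It would be interesting to know whether Lemma 3.1, with other coefficients and with distances depending on $k$, gives equally short proofs of those results.
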